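\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\db}{\delta_{\infty}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{An Elementary Convergence Proof for Stochastic Gradient Descent\\ with Adaptive Relaxed Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimitrieski, Cao, and Ebenbauer introduced a stochastic gradient method that samples the constraints of an optimization problem through an adaptive relaxed logarithmic barrier. Their main theorem asserts almost sure convergence for a strongly convex objective and affine constraints. This paper gives a short, self-contained proof of that theorem. The barrier adaptation is handled by completing one square, and convergence follows from two telescoping sums. No martingale theory is used. The proof covers all rules admitted by the theorem, including those for which the barrier parameter does not converge.
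\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) \cite{RM} keeps its iterations cheap by evaluating one term of a large sum at a time. When a problem has many constraints, it is natural to sample these as well. This has been done with random feasibility steps in \cite{Nedic}, with Huber penalties in \cite{NT}, and with softplus penalties in \cite{LGA}. In \cite{DCE}, Dimitrieski, Cao, and Ebenbauer use a relaxed logarithmic barrier whose parameter changes at every iteration. Their algorithm is studied numerically under adaptive constraint sampling in \cite{MDBE}.

The only proof of the convergence theorem of \cite{DCE} that we know of is the original one. It treats the barrier adaptation as a bias of the gradient, estimates this bias on three separate intervals, and concludes with the almost-supermartingale lemma of Robbins and Siegmund \cite{RS}. General theorems on biased SGD, such as those in \cite{BT,KV}, also rest on martingale convergence.

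The contribution of this paper is a simpler proof of the same theorem, based on two observations. First, the derivative of the barrier depends only on the ratio of the constraint value to the barrier parameter. As a result, the whole effect of the adaptation is bounded by completing a square. Second, along any sample path, the distance to the minimizer cannot drop quickly. It is therefore controlled by the tail of a series, and this series has finite expectation.

The second observation has well-known predecessors. Lemmas that deduce convergence from weighted summability and small increments appear in \cite[Proposition 2]{AIS} and \cite[Lemma A.5]{Mairal}, and such arguments are applied to SGD in \cite{BT,Orabona,LY}. Their continuous-time counterpart is Tao's variant of Barb\u{a}lat's lemma \cite{Tao}. Our Lemma~\ref{lem} is of this type. Its proof adapts the device of differentiating a higher power of the function (see, e.g., \cite[proof of Lemma 6]{FW}) to sequences whose increments may grow with the state. The mean-square recursion that we use goes back to \cite{RM}, and a one-step bound with an additive smoothing error is given for Huber penalties in \cite[Lemma 5]{NT}.

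Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:ex} gives examples and compares the proof with the existing arguments, and Section~\ref{sec:concl} concludes.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\overline{1:n}$ for $\{1,\dots,n\}$, $\R^+$ for $(0,\infty)$, and $\E$ for expectation. Continuously differentiable functions are called $\mathcal{C}^1$, and a.s.\ abbreviates almost surely.

\section{Problem Statement and Main Results}
\label{sec:main}
The setting is that of \cite{DCE}. Given $\mathcal{C}^1$ functions $f_i,g_j:\R^d\to\R$, the underlying problem is
\begin{equation}
\min\; f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\ \ j\in\overline{1:m}.
\end{equation}

\begin{assump}
\label{as:1}
There are constants $0<\mu\le L$ such that, for all $x,y\in\R^d$ and $i\in\overline{1:n}$,
\begin{gather*}
0\le f_i(y)-f_i(x)-\nabla f_i(x)^\top(y-x)\le\tfrac L2\|y-x\|^2,\\
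f(y)-f(x)-\nabla f(x)^\top(y-x)\ge\tfrac\mu2\|y-x\|^2.
\end{gather*}
\end{assump}

\begin{assump}
\label{as:2}
The constraints have the form $g_j(x)=a_j^\top x+b_j$ with $a_j\in\R^d$, $b_j\in\R$, and the feasible set has an interior point.
\end{assump}

\begin{dfn}
The relaxed logarithmic barrier of \cite{DCE} is the map $B:\R\times\R^+\to\R$ given by
\[
B(z,\delta):=\begin{cases}
-\delta\log(-z), & z<-\delta,\\
\frac12\Big(\frac{(z+2\delta)^2}{\delta}-\delta\Big)-\delta\log\delta, & z\ge-\delta.
\end{cases}
\]
\end{dfn}

Differentiating in $z$ gives
\[
\partial_zB(z,\delta)=\psi(z/\delta),\qquad
\psi(s):=\begin{cases}-1/s,& s<-1,\\ s+2,& s\ge-1.\end{cases}
\]
All that we need to know about $\psi$ is that, for every $s\in\R$,
\begin{equation}
\label{eq:psi}
0\le\psi'(s)\le1,\qquad 0\le\psi(s)\le2+|s|.
\end{equation}
In particular, $B(\cdot,\delta)$ is convex. Hence the problem
\begin{equation}
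\label{eq:relaxed}
\min_{x\in\R^d}\; f(x)+\frac1m\sum_{j=1}^mB(g_j(x),\delta)
\end{equation}
has a strongly convex $\mathcal{C}^1$ cost and a unique solution $x^*(\delta)$. The gradient $G(x,\delta)$ of this cost is the average over $i$ and $j$ of
\[
G_{i,j}(x,\delta):=\nabla f_i(x)+\psi\big(g_j(x)/\delta\big)\,a_j .
\]
Starting from a point $X_0=x_0\in\R^d$, the algorithm of \cite{DCE} is
\begin{equation}
\label{eq:sgd}
X_{k+1}=X_k-\gamma_k\,G_{i_k,j_k}(X_k,\delta_k),
\end{equation}
with prescribed step sizes $\gamma_k$ and barrier parameters $\delta_k$.

\begin{assump}
\label{as:3}
The pairs $(i_k,j_k)$, $k\ge0$, are i.i.d., with $i_k$ uniform on $\overline{1:n}$ and $j_k$ uniform on $\overline{1:m}$.
\end{assump}

We can now state the result to be proved.

\begin{thm}[{\cite[Theorem 1]{DCE}}]
\label{thm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Let $\db>0$ and $\delta_k=\db+\ve_k$, where the positive sequences $\{\gamma_k\}_{k\ge0}$ and $\{\ve_k\}_{k\ge0}$ satisfy
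\[
a)\ \sum_{k=0}^\infty\gamma_k=\infty,\quad
b)\ \sum_{k=0}^\infty\gamma_k^2<\infty,\quad
c)\ \sum_{k=0}^\infty\gamma_k\ve_k<\infty .
\]
Then, for every $x_0\in\R^d$, the iterates \eqref{eq:sgd} satisfy
\[
\lim_{k\to\infty}X_k=x^*(\db)\quad\text{a.s.}
\]
\end{thm}

Conditions $a)$--$c)$ do not force $\ve_k$ to converge, or even to be bounded (see Section~\ref{sec:ex}), and we assume neither. The only convergence tool in the proof is the following fact about real sequences.

\begin{lemma}
\label{lem}
Let $r_k\ge0$, $\gamma_k>0$ and $M>0$ satisfy $\sum_k\gamma_k=\infty$, $\sum_k\gamma_kr_k^2<\infty$ and
\[
r_k-r_{k+1}\le M\gamma_k(1+r_k),\qquad k\ge0.
\]
Then $r_k\to0$.
\end{lemma}

\begin{proof}
The function $V(r):=\int_0^r\frac{\tau^2}{1+\tau}\,d\tau$ is convex and strictly increasing on $[0,\infty)$, with $V(0)=0$. Thus
\[
V(r_l)-V(r_{l+1})\le V'(r_l)(r_l-r_{l+1})\le M\gamma_lr_l^2 .
\]
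The two conditions on the series imply $\liminf_N r_N=0$. Sum over $k\le l<N$ and let $N\to\infty$ along a subsequence with $r_N\to0$. This gives
\begin{equation}
\label{eq:tail}
V(r_k)\le M\sum_{l\ge k}\gamma_lr_l^2 .
\end{equation}
The right-hand side tends to zero, and hence so does $r_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $x^*:=x^*(\db)$ and $r_k:=\|X_k-x^*\|$. We first bound the size and the mean direction of a step. We then check that almost every sample path satisfies the hypotheses of Lemma~\ref{lem}.

\textbf{Step 1:} The sampled gradients grow at most linearly. That is, there is an $M>0$ such that, for all $i,j,k$ and $x$,
\begin{equation}
\label{eq:growth}
\|G_{i,j}(x,\delta_k)\|\le M(1+\|x-x^*\|).
\end{equation}
This routine consequence of Assumption~\ref{as:1} and \eqref{eq:psi} is verified in Appendix~1.

For the mean direction, fix $x$ and $k$, and set
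\[
s_j:=\frac{g_j(x)}{\delta_k},\quad t_j:=\frac{g_j(x^*)}{\db},\quad w_j:=\psi(s_j)-\psi(t_j).
\]
Then $g_j(x)-g_j(x^*)=\delta_k(s_j-t_j)+\ve_kt_j$. Also, $w_j(s_j-t_j)\ge w_j^2$ because $0\le\psi'\le1$. Completing the square and using $\ve_k\le\delta_k$, we get
\begin{align}
w_j\big(g_j(x)-g_j(x^*)\big)&\ge\delta_kw_j^2+\ve_kt_jw_j\notag\\
&\ge-\frac{\ve_k^2t_j^2}{4\delta_k}\ge-\frac{\ve_kt_j^2}{4}.
\label{eq:square}
\end{align}
Since $G(x^*,\db)=0$, we may write
\[
G(x,\delta_k)=\nabla f(x)-\nabla f(x^*)+\frac1m\sum_{j=1}^mw_ja_j .
\]
Take the inner product with $x-x^*$, and note that $a_j^\top(x-x^*)=g_j(x)-g_j(x^*)$. Strong convexity of $f$ and \eqref{eq:square} give
\begin{equation}
\label{eq:drift}
G(x,\delta_k)^\top(x-x^*)\ge\mu\|x-x^*\|^2-C\ve_k,
\end{equation}
where $C:=\frac1{4m}\sum_jt_j^2$ depends on neither $x$ nor $k$.

\textbf{Step 2:} The iterate $X_k$ takes finitely many values and is independent of $(i_k,j_k)$. Hence $u_k:=\E[r_k^2]$ is finite, and \eqref{eq:sgd}, \eqref{eq:growth} and \eqref{eq:drift} yield
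\begin{align*}
u_{k+1}&=u_k-2\gamma_k\E\big[G(X_k,\delta_k)^\top(X_k-x^*)\big]\\
&\qquad+\gamma_k^2\,\E\big[\|G_{i_k,j_k}(X_k,\delta_k)\|^2\big]\\
&\le u_k-2\gamma_k(\mu u_k-C\ve_k)+2M^2\gamma_k^2(1+u_k).
\end{align*}
By $b)$, we have $2M^2\gamma_k\le\mu$ for all large $k$. For these $k$,
\[
\mu\gamma_ku_k\le u_k-u_{k+1}+2C\gamma_k\ve_k+2M^2\gamma_k^2 .
\]
Summing, and using $b)$, $c)$ and $u_k\ge0$, we obtain
\begin{equation}
\label{eq:sum}
\E\Big[\sum_k\gamma_kr_k^2\Big]=\sum_k\gamma_ku_k<\infty,
\end{equation}
where the equality holds by monotone convergence. So $\sum_k\gamma_kr_k^2<\infty$ a.s. Finally, on every sample path, the triangle inequality and \eqref{eq:growth} give
\[
r_k-r_{k+1}\le\|X_{k+1}-X_k\|\le M\gamma_k(1+r_k).
\]
By $a)$ and Lemma~\ref{lem}, $r_k\to0$ a.s.
\end{proof}

\section{Examples and Comparison}
\label{sec:ex}
We begin with an example showing how general conditions $a)$--$c)$ are. Take $\gamma_k=1/(k+1)$. Let $\ve_k=\sqrt{k+1}$ when $k+1$ is a power of two, and $\ve_k=1/(k+1)$ otherwise. Then
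\[
\sum_k\gamma_k\ve_k\le\sum_{p\ge0}2^{-p/2}+\sum_{k\ge0}(k+1)^{-2}<\infty,
\]
so $a)$--$c)$ hold although $\ve_k$ is unbounded. Step~1 of the proof in \cite{DCE} infers $\ve_k\to0$ from $a)$ and $c)$, in order to absorb a bias term into the contraction. As written, it therefore does not cover such rules. In \eqref{eq:drift}, the error $C\ve_k$ is additive and the constant $\mu$ is untouched, so there is no bias term to absorb.

Next, we compare the ingredients of the two proofs. The single inequality \eqref{eq:square} replaces Appendices~1--3 of \cite{DCE}, which contain the piecewise analysis of the bias and two moment bounds for it. The linear bound \eqref{eq:growth} replaces the cocoercivity and variance argument of Appendix~4 there. Lemma~\ref{lem} replaces both the weighted averaging argument and the Robbins--Siegmund lemma.

One could also repair and shorten the original proof by quoting the general form of the result in \cite{RS}, or a theorem on biased SGD \cite{BT,KV}. That route still needs a growth bound and a bias bound, which correspond to our Step~1, and it leaves the passage to almost sure convergence to a martingale convergence theorem. Here that passage is proved in the few lines of Lemma~\ref{lem}, and the only probabilistic tools are independence and monotone convergence. This is possible because \eqref{eq:growth} holds for every sample, and not just in mean square.

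Lastly, the same proof gives three additional statements, which are checked in Appendix~2.
\begin{itemize}
\item[(i)] Condition $c)$ can be weakened to $\sum_k\gamma_k\ve_k^2/\delta_k<\infty$. For example, with $\gamma_k$ of order $k^{-0.8}$, as in the simulations of \cite{DCE}, and $\ve_k$ of order $k^{-q}$, this allows $q>0.1$, whereas $c)$ requires $q>0.2$.
\item[(ii)] The affine constraints can be replaced by convex $\mathcal{C}^1$ constraints with bounded gradients.
\item[(iii)] The tail of the trajectory converges in mean square: $\E\big[\sup_{l\ge k}\|X_l-x^*(\db)\|^2\big]\to0$.
\end{itemize}

\section{Conclusions and Outlook}
\label{sec:concl}
We have proved the convergence theorem of \cite{DCE}, under its original hypotheses, from a linear growth bound, one completed square and two telescoping sums. The barrier enters only through the identity $\partial_zB(z,\delta)=\psi(z/\delta)$ and the bounds \eqref{eq:psi}, so the proof applies to any other penalty with these properties.

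As in \cite{DCE}, the limit is the solution of the relaxed problem \eqref{eq:relaxed} for a fixed $\db>0$. The constant $M$ is not uniform as $\db\to0$. It would be interesting to find an equally short argument for rules with $\delta_k\to0$, or for the adaptive sampling of \cite{MDBE}.

\section{Appendices}
We keep the notation of the proof of Theorem~\ref{thm}. Only Appendix~1 is part of that proof.

\subsection{Appendix 1}
We verify \eqref{eq:growth}. Put $\rho:=1+\|x-x^*\|$. By \eqref{eq:psi} and $\delta_k\ge\db$, the barrier term of $G_{i,j}(x,\delta_k)$ has norm at most $(2+|g_j(x)|/\db)\|a_j\|$. This is at most a constant times $\rho$, since $g_j$ is affine.

By Assumption~\ref{as:1}, $f_i$ lies between an affine and a quadratic function, so $|f_i(y)|\le K(1+\|y-x^*\|)^2$ for some $K$ and all $y$. For every unit vector $v$, convexity gives
\[
\rho\,\nabla f_i(x)^\top v\le f_i(x+\rho v)-f_i(x)\le4K\rho^2+K\rho^2 .
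\]
Hence $\|\nabla f_i(x)\|\le5K\rho$. As there are finitely many indices $i$ and $j$, \eqref{eq:growth} follows.

\subsection{Appendix 2}
We verify statements (i)--(iii) of Section~\ref{sec:ex}.

(i) Omit the last inequality in \eqref{eq:square}. Then \eqref{eq:drift} and Step~2 hold with $\ve_k^2/\delta_k$ in place of $\ve_k$.

(ii) In the definition of $G_{i,j}$, the vector $a_j$ becomes $\nabla g_j(x)$. The cost in \eqref{eq:relaxed} is still strongly convex, because $B(\cdot,\delta)$ is convex and nondecreasing. Appendix~1 still applies, because $\nabla g_j$ is bounded and $g_j$ grows at most linearly. By convexity of $g_j$ and $\psi\ge0$,
\begin{multline*}
\big(\psi(s_j)\nabla g_j(x)-\psi(t_j)\nabla g_j(x^*)\big)^\top(x-x^*)\\
\ge w_j\big(g_j(x)-g_j(x^*)\big).
\end{multline*}
So \eqref{eq:square} again implies \eqref{eq:drift}, and Step~2 is unchanged.

(iii) From $V'(\tau)\ge\tau-1$ we get $V(r)\ge r^2/2-r\ge r^2/4-1$. Thus \eqref{eq:tail} gives
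\[
\sup_{k\ge0}r_k^2\le4+4M\sum_{l\ge0}\gamma_lr_l^2\quad\text{a.s.}
\]
The right-hand side is integrable by \eqref{eq:sum}. The claim follows from Theorem~\ref{thm} by dominated convergence.

\end{document}
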